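# Bootstrap Confidence Regions without Complexity Conditions in Nonparametric Regression without an Additive Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Politis studied the Local bootstrap and the Model-free bootstrap for a kernel estimator at one point, where a normal limit is available. We show that these methods need neither a limit law nor a bound on the complexity of the statistic. Accuracy is measured conditionally on a regular design, by convex Lipschitz test functions, relative to the mean norm of the statistic. If the response has a smooth conditional density bounded away from zero on a fixed interval, a smoothed Model-free bootstrap is consistent simultaneously for all empirical processes and all degenerate U-processes of a given order. If the response is bounded, with a conditional law that is smooth in the regressor and has enough mass near both ends, the Local bootstrap is consistent simultaneously for all norms of the error vector. The rates for empirical processes and for norms are minimax. For possibly unbounded responses whose law and extreme quantiles vary continuously with the regressor, the Local bootstrap can be tuned to be consistent for all norms if and only if the conditional quantile range is slowly varying. In each consistent case, a small randomization gives confidence regions of asymptotically exact level.

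**Keywords and phrases:** Non-additive Regression Model, Model-free Bootstrap, Local Bootstrap, Convex Order, Non-Donsker Class, Slow Variation.

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. pairs in $\mathbb R^d\times\mathbb R$. Write $m(x)=E(Y\mid X=x)$ and $\epsilon_i=Y_i-m(X_i)$. We impose no equation such as
$$Y_i=m(X_i)+\sigma(X_i)e_i,\qquad e_i \text{ i.i.d.},\tag{1.1}$$
so the whole law of $\epsilon_i$ may change with $X_i$.

The Local bootstrap of Shi [19] and the Model-free bootstrap of Politis [16] suit this situation, because both draw a new response at $X_i$ from an estimate of the entire conditional law. Wang and Politis [21] analyse them for the Nadaraya–Watson (N-W) estimator at one point. That root is asymptotically normal, so only the conditional variance matters. What is gained by estimating the rest of the law? Our answer is that the usual restrictions on the complexity of the statistic disappear.

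Such restrictions run through bootstrap theory. Giné and Zinn [8] showed that the bootstrap central limit theorem for an empirical process holds exactly for Donsker classes. Their theory for resampling from a fitted model [9] uses uniform Donsker classes. Degenerate U-statistics are handled through their limit laws [1]. Results on confidence bands and high-dimensional maxima [14, 5, 11], including the recent ones of Chernozhukov, Chetverikov, Kato and Koike [6] and Cattaneo, Masini and Underwood [4], do not need a limit law. They still restrict the dimension or entropy relative to the effective sample size.

Two lines of work are closer to ours. The Mallows-distance argument of Bickel and Freedman [3] avoids limit laws, but it rests on an inner product. Fromont [7], Arlot, Blanchard and Roquain [2], and Maillard and Saumard [13] treat general classes or norms with resampling weights, and need no estimate of a density. Outside Gaussian or symmetric settings, the comparisons of that kind known to us lose a constant factor. We obtain the factor $1+o(1)$, uniformly over all statistics considered.

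In brief, with a regular design and the accuracy measure (2.2), the results are as follows.

**(i) Model-free bootstrap.** Suppose the conditional density is $s$-Hölder, $s\le2$, and bounded away from zero on a fixed response interval. A smoothed Model-free bootstrap then reproduces every empirical process with relative error $O((\log n/n)^{s/(2s+d+1)})$. The same holds for degenerate U-processes of any fixed order. The index class need not be Donsker or Glivenko–Cantelli, and variances may be arbitrarily small.

**(ii) Local bootstrap, bounded response.** Suppose the conditional law is $s$-Hölder in $x$ and has enough mass near both ends of its range. No smoothness in $y$ is needed. The Local bootstrap then reproduces every norm of the error vector with relative error $O((\log n/n)^{s/(2s+d)})$. No method improves this rate, or the rate for empirical processes in (i).

**(iii) Local bootstrap, general response.** Suppose the conditional law and its extreme quantiles vary continuously with $x$. A bandwidth giving consistency for all norms exists exactly when the conditional quantile range is slowly varying. This is a two-sided form of Gnedenko's condition [10] for relative stability of a sample maximum.

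For very rich classes the norm concentrates, and our approximation then amounts to getting its leading constant right. No method can strengthen it to Kolmogorov consistency for all norms (Theorem 5.3). This is why exact coverage uses a small randomization.

Section 2 gives the assumptions. Sections 3 and 4 describe the two methods and the comparison lemmas behind them. Section 5 contains the main results, and Section 6 discusses the tuning choices. Proofs are in the Appendix.

**Remark 1.1.** No wild bootstrap has property (ii), even when it is given the true errors. Let the $\epsilon_i$ be centered Bernoulli$(1/4)$ variables, and put $\epsilon_i^*=\xi_i\epsilon_i$ with i.i.d. centered multipliers of finite variance. By the law of large numbers, the $\ell_1$ and $\ell_2$ norms are multiplied in the limit by $E|\xi|$ and $(E\xi^2)^{1/2}$. Both factors equal one only for random signs. But then the range $\max_i\epsilon_i^*-\min_i\epsilon_i^*$ tends to $3/2$, whereas the true range tends to $1$.

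## 2. Assumptions and problem set up

Let $\mathcal S$ be a closed cube in the interior of a closed cube $\mathcal S^+\subset\mathbb R^d$. Distances in $\mathbb R^d$ are in the maximum norm. All statistics use the responses indexed by $I=\{i:X_i\in\mathcal S\}$.

The law and distribution function of $Y$ given $X=x$ are $P_x$ and $D_x$, and $P_i=P_{X_i}$. A bootstrap draws independent $Y_i^*\sim Q_i$, where the $Q_i$ depend on the data. We put $\epsilon_i^*=Y_i^*-E^*Y_i^*$. From now on $P,E$ are conditional on the design, $P^*,E^*$ are conditional on the data, and $\Pr$ is unconditional.

A *statistic of order $k$* and its bootstrap version are
$$Z=\sum_{S\subset I,\,|S|=k}\int\phi_S\,d\bigotimes_{i\in S}(\delta_{Y_i}-P_i),\qquad Z^*=\sum_{S\subset I,\,|S|=k}\int\phi_S\,d\bigotimes_{i\in S}(\delta_{Y_i^*}-Q_i).\tag{2.1}$$
Here $\delta_y$ is a point mass, $p$ is arbitrary, and the kernels $\phi_S:\mathbb R^k\to\mathbb R^p$ are bounded and measurable. They may depend on $n$ and on the design. For $k=1$, $Z=\sum_i\{\phi_i(Y_i)-E\phi_i(Y_i)\}$ is the empirical process of an arbitrary class of $p$ functions. For $k\ge2$, $Z$ is an arbitrary completely degenerate U-process.

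For a seminorm with $E\|Z\|>0$, define
$$\Delta(Z^*,Z)=\sup_G\frac{|E^*G(Z^*)-EG(Z)|}{E\|Z\|},\tag{2.2}$$
where $G$ runs over convex functions with $|G(z)-G(z')|\le\|z-z'\|$. We study two suprema.

- $\Delta_k$ is the supremum of (2.2) over all $p$, all statistics of order $k$ and all seminorms.
- $\Delta_{\rm lin}$ is the supremum of $\Delta(\epsilon^*,\epsilon)$ over all seminorms on $\mathbb R^I$. It covers every supremum of linear smoothers.

The quantity (2.2) controls probabilities. For a nonempty closed convex set $F$ and $t>0$, the function $\min\{\operatorname{dist}(z,F),t\}$ is a difference of two admissible test functions. Hence, for $\eta>0$,
$$P(Z\in F)\le P^*\{\operatorname{dist}(Z^*,F)\le\eta E\|Z\|\}+2\Delta(Z^*,Z)/\eta,\tag{2.3}$$
and likewise with $(P,Z)$ and $(P^*,Z^*)$ exchanged in the two probabilities. For scalar $Z$, the laws of $Z/E|Z|$ and $Z^*/E|Z|$ are therefore within Lévy distance $\sqrt{2\Delta(Z^*,Z)}$.

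For $0<q<1/2$, write
$$a_x(q)=D_x^{-1}(q),\qquad b_x(q)=D_x^{-1}(1-q),\qquad r_x(q)=b_x(q)-a_x(q).$$
We call $r_x$ the quantile range. Fix $s\in(0,2]$. The letters $c,C$ denote positive constants, which may change from line to line in proofs.

**Assumption A for r.v. $X$:**

(i) $X$ has a density $f_X$ with $c\le f_X\le C$ on $\mathcal S^+$;

(ii) $f_X$ is Lipschitz on $\mathcal S^+$.

**Assumption B for r.v. $Y$.** Each result uses one of the following, for $x\in\mathcal S^+$.

(B1) $P_x(dy)=f(y|x)\nu(dy)$ for an unknown probability $\nu$ on $[0,1]$ such that $\nu[0,u]\ge cu^2$ and $\nu[1-u,1]\ge cu^2$ for $0\le u\le1$. Also $c\le f\le C$, and each map $x\mapsto f(y|x)$ has $s$-Hölder norm at most $C$.

(B2) Condition (B1) holds with $\nu$ equal to Lebesgue measure, and each map $y\mapsto f(y|x)$ also has $s$-Hölder norm at most $C$.

(B3) Each $P_x$ is nondegenerate with finite mean, and $x\mapsto P_x$ is weakly continuous. For every $\eta>0$ there is $\rho\in(0,1/2)$ such that
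$$|a_x(q)-a_{x'}(q)|+|b_x(q)-b_{x'}(q)|\le\eta\, r_x(q)\quad\text{whenever } |x-x'|\le\rho,\ q\le\rho.\tag{2.4}$$

**Assumption C for kernel function $K$:** $K$ is symmetric, bounded and nonnegative. It vanishes for $|u|>1$ and is bounded away from zero for $|u|\le1/2$.

**Assumption D for bandwidth $h$** (used only with (B3)): $h\to0$, $nh^{2d}\to\infty$, and
$$\sup_{x\in\mathcal S}\frac{r_x(h^{2d}/n)}{r_x(h^{-2d}/n)}\to1 .$$

Our two rates are
$$\gamma_n=(\log n/n)^{s/(2s+d)},\qquad\tilde\gamma_n=(\log n/n)^{s/(2s+d+1)} .$$

**Remark 2.1.**

a. Condition (B1) allows binary responses, atoms, gaps in the support, and densities that vanish linearly at the ends.

b. Condition (B3) follows from (B1). It also holds in model (1.1) for every nondegenerate centered error law, if $m$ and $\sigma>0$ are continuous.

c. The bandwidth $h$ is used only for resampling. The smoothers inside a norm may have any bandwidths.

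## 3. Local Bootstrap

Put $w_j(x)=K((X_j-x)/h)\big/\sum_lK((X_l-x)/h)$. The Local bootstrap takes
$$Q_i=\sum_{j=1}^nw_j(X_i)\,\delta_{Y_j}.\tag{3.1}$$

For integrable random vectors, write $A\le_{cx}B$ if $EG(A)\le EG(B)$ for every convex $G$. For a law $P$ on $\mathbb R$ with mean $\mu$, define its Lorenz function by
$$L_P(q)=\int_{1-q}^1\{P^{-1}(u)-\mu\}\,du,\qquad0\le q\le1 .$$
It is concave and vanishes at both ends. For real random variables with mean zero, $A\le_{cx}B$ if and only if $L_A\le L_B$ [18, Theorem 3.A.5].

**Lemma 3.1.** *Let $P_i$ and $Q_i$, $i\in I$, be any laws with finite means.*

*(a) If $\lambda^{-1}L_{P_i}\le L_{Q_i}\le\lambda L_{P_i}$ for all $i$ and some $\lambda\ge1$, then $\lambda^{-1}\epsilon\le_{cx}\epsilon^*\le_{cx}\lambda\epsilon$. Consequently $\Delta_{\rm lin}\le\lambda-1$.*

*(b) If $|L_{Q_i}-L_{P_i}|\le L_{\zeta_i}$ for independent mean-zero variables $\zeta_i$, then $|E^*G(\epsilon^*)-EG(\epsilon)|\le E\|\zeta\|$ for every seminorm and every $G$ as in (2.2).*

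Comparing vector-valued sums one coordinate at a time is a classical device [12]. The statistical content lies in the next lemma, which bounds a relative error all the way into the tails.

**Lemma 3.2.** *Assume A, (B1) and C, and let $h\asymp(\log n/n)^{1/(2s+d)}$. For large $n$, with probability at least $1-1/n$, the laws (3.1) satisfy*
$$|L_{Q_i}(q)-L_{P_i}(q)|\le C\gamma_nL_{P_i}(q)\qquad\text{for all } i\in I,\ q\in[0,1].$$

## 4. Model-free Bootstrap

The Limit Model-free (LMF) method draws i.i.d. uniforms $U_i^*$ and sets $Y_i^*=\tilde D_{X_i}^{-1}(U_i^*)$, where $\tilde D_x$ estimates $D_x$. With the step-function estimator it coincides with the Local bootstrap [21, Theorem 4.4]. We use an estimator that is smoothed in $y$ and has no boundary bias.

Divide $[0,1]$ into equal cells of length $h_0$. If $y$ and $y'$ lie in the same cell, with midpoint $y_0$, put
$$\kappa(y,y')=h_0^{-1}\{1+12(y-y_0)(y'-y_0)/h_0^2\},$$
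and put $\kappa(y,y')=0$ otherwise. This is the kernel of the projection onto piecewise linear functions. Let $\tilde D_x$ have density
$$\tilde f(y|x)=\sum_jw_j(x)\,\kappa(y,Y_j),\tag{4.1}$$
replaced by its normalized positive part if necessary. We call the resulting method *smoothed LMF*.

**Lemma 4.1.** *Let $\lambda\ge1$, and let $P_i,Q_i$ be any laws.*

*(a) If $Q_i\le\lambda P_i$ as measures for all $i$, then $Z^*\le_{cx}\lambda^kZ$ for every statistic of order $k$.*

*(b) If also $P_i\le\lambda Q_i$ for all $i$, then for every statistic of order $k$,*
$$\lambda^{-k}Z\le_{cx}Z^*\le_{cx}\lambda^kZ,\qquad\text{and}\qquad\Delta_k\le\lambda^k-1.\tag{4.2}$$

*(c) Conversely, suppose the $Q_i$ are atomless and $E^*|Z^*|\le\lambda E|Z|$ for all scalar statistics of order one. Then $Q_i\le\lambda P_i$ for all $i$.*

The likelihood ratio of the two samples can be as large as $\lambda^{|I|}$. Centering each sample at its own law reduces the loss to $\lambda^k$. The proof uses a keep-or-redraw coupling, a two-measure variant of the noise operator of discrete Fourier analysis [15].

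**Lemma 4.2.** *Assume A and C. For large $n$, each of the following holds with probability at least $1-1/n$.*

*(a) Under (B2), with $h\asymp h_0\asymp(\log n/n)^{1/(2s+d+1)}$, smoothed LMF satisfies $\lambda^{-1}P_i\le Q_i\le\lambda P_i$ for all $i\in I$, with $\lambda=1+C\tilde\gamma_n$.*

*(b) Under (B1) with $\nu$ finitely supported, and with $h$ as in Lemma 3.2, the Local bootstrap satisfies the same inequalities with $\lambda=1+C\gamma_n$. Here $C$ depends on the smallest atom of $\nu$.*

The following algorithm turns either bootstrap into a confidence region. Let $R=\|Z\|$ and $R^*=\|Z^*\|$, where the statistic and the seminorm do not depend on the responses. The case $Z=\epsilon$ is included. Fix $\alpha\in(0,1)$ and $\eta\in(0,1]$.

(a) Compute $\omega^*=\eta E^*R^*$.

(b) Let $\hat c$ be the bootstrap $(1-\alpha)$-quantile of $R^*+\omega^*V^*$, where $V^*$ is an independent Unif$(0,1)$ variable.

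(c) Draw one more independent uniform $V$, and set $\hat r=\hat c-\omega^*V$.

(d) Report the parameter values for which $R\le\hat r$.

For $Z=\epsilon$ the region is $\{\mu\in\mathbb R^I:\|Y-\mu\|\le\hat r\}$, a confidence set for $(m(X_i))_{i\in I}$. If the seminorm is a supremum of N-W averages, it gives a band for the smoothed regression function. A band for $m$ itself requires undersmoothing or a bias bound, as in [21].

## 5. Main Results

**Theorem 5.1 (all function classes).** *Assume A, (B2) and C, with bandwidths as in Lemma 4.2(a). For large $n$, with probability at least $1-1/n$, smoothed LMF satisfies (4.2) with $\lambda=1+C\tilde\gamma_n$, simultaneously for all statistics of all orders. In particular,*
$$\Delta_k=O_p(k\tilde\gamma_n)\qquad\text{whenever } k\tilde\gamma_n=O(1).$$
*In the finite-response setting of Lemma 4.2(b), the Local bootstrap has the same properties with $\gamma_n$ in place of $\tilde\gamma_n$.*

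**Theorem 5.2 (all norms).** *Assume A, (B1) and C, with $h$ as in Lemma 3.2. For large $n$, with probability at least $1-1/n$, the Local bootstrap satisfies*
$$(1+C\gamma_n)^{-1}\epsilon\le_{cx}\epsilon^*\le_{cx}(1+C\gamma_n)\epsilon,\qquad\Delta_{\rm lin}\le C\gamma_n .$$

These theorems follow by combining Lemmas 4.1 and 4.2, and Lemmas 3.1 and 3.2, respectively. The constants do not depend on the statistic or the norm. The convex ordering also gives every moment norm $(E\|Z\|^j)^{1/j}$, $j\ge1$, with the same relative error.

The next theorem applies to all methods, whether or not they resample.

**Theorem 5.3 (optimality).** *Fix a design law satisfying A. Let $\mathcal P$ be the class (B2), with $c\le1/2$ and $C\ge2$. There is $c_0>0$ such that, for any estimators based on the data, each event below satisfies $\liminf_n\sup_{\mathcal P}\Pr(\text{event})\ge1/2$.*

*(a) For some seminorm, $E\|\epsilon\|$ is estimated with relative error at least $c_0\gamma_n$.*

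*(b) For some scalar statistic of order one, $E|Z|$ is estimated with relative error at least $c_0\tilde\gamma_n$.*

*(c) For some seminorm, the distribution function of $\|\epsilon\|$ is estimated with uniform error at least $1/3$.*

We now allow unbounded responses. Recall that $r_x$ is *slowly varying* if $r_x(tq)/r_x(q)\to1$ as $q\to0$, for every $t>0$. This holds for bounded, normal, Laplace and lognormal laws. It fails for Student and Pareto laws.

**Theorem 5.4 (characterization).** *Assume A(i), (B3) and C, and use the Local bootstrap.*

*(a) Suppose $r_x$ is slowly varying for every $x\in\mathcal S$. Then bandwidths satisfying Assumption D exist, and each of them gives $\Delta_{\rm lin}\to0$ in probability.*

*(b) Suppose $r_x$ is not slowly varying for some $x\in\mathcal S$. Then $\Delta_{\rm lin}$ does not tend to zero in probability for any deterministic bandwidths with $h\to0$ and $nh^d/\log n\to\infty$.*

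The proof of (b) uses only the range of the errors in a small cube. So if some such bandwidth works for these sample ranges, then some bandwidth works for all norms at once.

Finally we turn to coverage. If $\Delta(Z^*,Z)\le\tau$, then
$$\sup_t|E^*(R^*-t)_+-E(R-t)_+|\le\tau\,ER.\tag{5.1}$$
Our bounds do not involve $p$. By monotone convergence, $\Delta_k\le\tau$ also gives (5.1) when $R$ is the supremum over a countable class and $ER<\infty$.

**Theorem 5.5 (coverage).** *Suppose $0<ER<\infty$ and $0<\tau<1$, and let (5.1) hold with probability at least $1-\pi$. Then*
$$|\Pr(R\le\hat r)-(1-\alpha)|\le4\tau/\eta+\pi .$$
*Let $t(\beta)=\inf\{t:P(R\le t)\ge\beta\}$ be the true conditional quantile. Whenever (5.1) holds,*
$$t(1-\alpha-4\tau/\eta)-2\eta\,ER\ \le\ \hat r\ \le\ \hat c\ \le\ t(1-\alpha+4\tau/\eta)+\eta\,ER .$$

In Theorem 5.2, the choice $\eta=\sqrt{\gamma_n}$ gives coverage error $O(\sqrt{\gamma_n})$ for every norm. Theorem 5.1 likewise gives $O(\sqrt{\tilde\gamma_n})$ for every class at fixed $k$. In Theorem 5.4(a), coverage tends to $1-\alpha$ if $\eta$ is fixed or decreases slowly enough. The nonrandomized radius $\hat c$ is asymptotically conservative in all three cases.

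## 6. Selection of Parameters

### 6.1. Selection of the Transform-back Function

Wang and Politis [21, Section 6.1] compare the discrete and the smoothed transform-back function, and find little difference for the mean. The results above separate the two.

For linear smoothers under (B1), the discrete version is already minimax. For general function classes and a continuous response, smoothing is necessary. Indeed, if $Q_i$ is discrete and $P_i$ is atomless, some set $B$ has $Q_i(B)=0$ and $0<P_i(B)<1$. Its indicator gives $\Delta_1\ge1$.

The MF and PMF variants of [21] resample estimated uniforms, so they are also discrete. They inherit the rate for norms under the following conditions. Let (B1) hold with Lebesgue measure, and resample the estimated uniforms indexed by $I$. Suppose the estimated transformations are uniformly within $O_p(\gamma_n)$ of $D_{X_i}$ and $D_{X_i}^{-1}$.

The Dvoretzky–Kiefer–Wolfowitz inequality and the Lipschitz continuity of $D_x^{-1}$ then give $\max_i\|Q_i^{-1}-D_{X_i}^{-1}\|_\infty=O_p(\gamma_n)$. This implies (7.3) below with $\theta=O_p(\gamma_n)$, and so $\Delta_{\rm lin}=O_p(\gamma_n)$.

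### 6.2. Selection of Bandwidth

For bounded responses, one bandwidth of the usual sup-norm order serves all statistics. For unbounded responses, Assumption D asks for much wider windows, so that each window sees nearly the same extreme quantiles as the full sample. In model (1.1) with normal or Laplace errors, it holds when $h\to0$ and $\log(1/h)=o(\log n)$, for example when $h=1/\log n$. We have not studied data-driven choices or finite-sample performance.

## 7. Appendix: Proof

We first record a standard estimate. We write $P\phi=\int\phi\,dP$.

**Lemma 7.1.** *Assume A, (B1) and C. Let $h\to0$ and $\ell=\log n/(nh^d)\to0$. For each function $\phi$ on $[0,1]$ with $|\phi|\le B$, the laws (3.1) satisfy*
$$\max_{i\in I}|Q_i\phi-P_i\phi|\le C\big\{h^s\nu|\phi|+\sqrt{\ell\,\nu(\phi^2)}+B\ell\big\}$$
*with probability at least $1-n^{-5}$, once $n$ exceeds a threshold that does not depend on $\phi$.*

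*Proof.* Condition on $X_i=x\in\mathcal S$ and on $Y_i$. The variables
$$T_j=K((X_j-x)/h)\{\phi(Y_j)-P_x\phi\},\qquad j\ne i,$$
are i.i.d. They are bounded by $CB$ and have second moment at most $Ch^d\nu(\phi^2)$. Their mean is
$$h^d\iint K(u)f_X(x+hu)\,\phi(y)\{f(y|x+hu)-f(y|x)\}\,\nu(dy)\,du=O(h^{d+s}\nu|\phi|).$$
For $s>1$, this uses the symmetry of $K$ and the Lipschitz continuity of $f_X$. The term $j=i$ is at most $CB$.

Apply Bernstein's inequality to $\sum_{j\neq i}T_j$, and to the denominator of the weights, which is then at least $cnh^d$. The constants can be chosen to make the failure probability at most $n^{-6}$. A union bound over $i$ finishes the proof. $\square$

**Proof of Lemma 3.1.**

Suppose $A_i\le_{cx}B_i$ for each $i$, and both vectors have independent coordinates. Replacing one coordinate at a time gives $A\le_{cx}B$.

(a) The ordering follows from this fact and the Lorenz criterion. For $G$ as in (2.2), both $EG(\lambda\epsilon)$ and $EG(\epsilon/\lambda)$ are within $(\lambda-1)E\|\epsilon\|$ of $EG(\epsilon)$.

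(b) Realize $\epsilon_i$ and $\zeta_i$ as nondecreasing functions of one uniform variable, independently over $i$. Their quantile functions add, so $L_{\epsilon_i+\zeta_i}=L_{P_i}+L_{\zeta_i}\ge L_{Q_i}$. Hence
$$E^*G(\epsilon^*)\le EG(\epsilon+\zeta)\le EG(\epsilon)+E\|\zeta\|.$$
Exchanging the roles of $P_i$ and $Q_i$ gives the other inequality. $\square$

**Proof of Lemma 3.2.**

Write $\gamma=\gamma_n$. Fix $i$, and put
$$H(t)=\int(y-t)_+\,dP_i,\qquad\hat H(t)=\int(y-t)_+\,dQ_i,\qquad u=1-t .$$
Let $t\in[0,1]$ and $\phi(y)=(y-t)_+$. By (B1), $H(t)\asymp\nu\phi\ge cu^3$ and $\nu(\phi^2)\le u\,\nu\phi$. For $u\ge\gamma$, Lemma 7.1 therefore gives
$$|\hat H(t)-H(t)|\le C\big\{\gamma H(t)+\gamma\sqrt{uH(t)}+\gamma^2u\big\}\le C\frac\gamma uH(t).$$
Apply this on a grid of mesh $n^{-2}$. Both functions are 1-Lipschitz, and $(\gamma/u)H(t)\ge c\gamma^3\ge cn^{-3/2}$. So for some $\theta=C\gamma\ge\gamma$, with probability $1-O(n^{-3})$,
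$$|\hat H(t)-H(t)|\le\frac{\theta}{1-t}H(t)\qquad\text{for all } 0\le t\le1-\theta \text{ and all } i\in I.\tag{7.1}$$

Since $H$ is convex and $H(1)=0$, for these $t$ we have
$$H(t+\theta)\le(1-\theta/u)H(t),\qquad(1+\theta/u)H(t)\le H(t-\theta).$$
Thus $H(t+\theta)\le\hat H(t)\le H(t-\theta)$. For $1-\theta<t\le1$,
$$H(t+\theta)=0\le\hat H(t)\le\hat H(1-\theta)\le H(1-2\theta)\le H(t-2\theta).$$
Since $\hat H$ vanishes beyond 1, we conclude that
$$H(t+2\theta)\le\hat H(t)\le H(t-2\theta)\qquad\text{for all } t\ge0.\tag{7.2}$$

For $0<q\le1$, the upper tail mean satisfies
$$\frac1q\int_{1-q}^1P_i^{-1}(v)\,dv=\min_{t\in\mathbb R}\{t+H(t)/q\},$$
with the minimum attained in $[0,1]$; see [17]. The same formula holds for $Q_i$. By (7.2), the two tail means differ by at most $2\theta$. Taking $q=1$ shows that the means do too. Hence $|L_{Q_i}(q)-L_{P_i}(q)|\le4\theta q$. Repeating the argument for $1-Y$ gives
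$$|L_{Q_i}(q)-L_{P_i}(q)|\le4\theta\min(q,1-q).\tag{7.3}$$

By concavity, $L_{P_i}(q)\ge\min(q,1-q)\max L_{P_i}$. Finally, $\max L_{P_i}=E|\epsilon_i|/2\ge c$, because $P_i$ gives mass at least $c$ to both $[0,1/4]$ and $[3/4,1]$. $\square$

**Proof of Lemma 4.1.**

(a) The case $\lambda=1$ is trivial, so let $\lambda>1$. Then $M_i=(\lambda P_i-Q_i)/(\lambda-1)$ is a probability measure. Given $Y^*$, and independently over $i$, set $Y_i'=Y_i^*$ with probability $1/\lambda$, and otherwise draw $Y_i'$ from $M_i$. The $Y_i'$ are independent with laws $P_i$, and
$$\mathcal L(Y_i'\mid Y^*)-P_i=\lambda^{-1}(\delta_{Y_i^*}-Q_i).$$
Let $Z'$ be the statistic $Z$ computed from $Y'$. Each term of (2.1) is multilinear in $k$ distinct, conditionally independent factors. Therefore $E(\lambda^kZ'\mid Y^*)=Z^*$, and Jensen's inequality proves (a).

(b) Apply (a) again with $P_i$ and $Q_i$ exchanged. The bound on $\Delta_k$ follows as in Lemma 3.1(a).

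(c) Otherwise $Q_i(A)>\lambda'P_i(A)$ for some $i$, some set $A$ and some $\lambda'>\lambda$. Split $A$ into finitely many sets of $Q_i$-measure at most $1-\lambda/\lambda'$. One of them, $B$, satisfies $Q_i(B)>\lambda'P_i(B)$. For $Z=1_B(Y_i)-P_i(B)$,
$$E^*|Z^*|=2Q_i(B)\{1-Q_i(B)\}>2\lambda P_i(B)\ge\lambda E|Z|,$$
which is a contradiction. $\square$

**Proof of Lemma 4.2.**

(a) For $\phi=\kappa(y,\cdot)$ we have $\nu|\phi|\le C$, $\nu(\phi^2)\le C/h_0$ and $|\phi|\le C/h_0$. By Lemma 7.1,
$$|\tilde f(y|X_i)-P_i\kappa(y,\cdot)|\le C\tilde\gamma_n .$$
The difference is linear in $y$ on each cell. A union bound over the $2/h_0$ one-sided cell endpoints therefore makes the bound uniform in $y$.

The projection reproduces linear functions on each cell and is bounded in the supremum norm. Hence $|P_i\kappa(y,\cdot)-f(y|X_i)|\le Ch_0^s$. Since $f\ge c$, we obtain $|\tilde f/f-1|\le C\tilde\gamma_n$. On this event $\tilde f$ is positive and integrates to one, so it needs no modification.

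(b) Apply Lemma 7.1 to the indicator of each support point of $\nu$. $\square$

**Proof of Theorem 5.3.**

We use the standard mixture of local perturbations; see [20]. Let $\psi$ be smooth with $0\le\psi\le1$, supported in $\{|u|\le1\}$ and equal to 1 on $\{|u|\le1/2\}$. Choose $J\asymp g^{-d}$ disjoint cubes in $\mathcal S$, with radius $g$ and centers $x_l$. Call $\{|x-x_l|\le g/2\}$ the $l$th core. For small $\beta>0$ put $\theta=\beta g^s$, and define
$$f_0=1,\qquad f_l(y|x)=1+\theta\,\psi((x-x_l)/g)\,\varphi(y),\quad l=1,\dots,J.$$

- For (a) and (c), take $g=(\log n/n)^{1/(2s+d)}$ and $\varphi(y)=\cos2\pi y$.
- For (b), take $g=(\log n/n)^{1/(2s+d+1)}$ and $\varphi(y)=\varphi_0(y/g)$. Here $\varphi_0$ is smooth and supported in $(0,1)$, has integral zero, and equals 1 on some interval.

For small $\beta$, all these laws lie in $\mathcal P$. With probability tending to one, every core contains a number of design points of order $ng^d$.

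Let $\Lambda_l$ be the likelihood ratio of the sample under $f_l$ against $f_0$. Under $f_0$, the product $\Lambda_l\Lambda_{l'}$ has mean 1 for $l\ne l'$, and $\Lambda_l^2$ has mean at most $\exp(Cn\theta^2g^d\int\varphi^2)\le n^{C\beta^2}$. The $\chi^2$ divergence of the uniform mixture from $f_0$ is thus at most $n^{C\beta^2}/J$, which tends to zero for small $\beta$. So the two error probabilities of any test of $f_0$ against the mixture sum to at least $1-o(1)$.

In each case, some target separates $f_l$ from $f_0$.

(a) Take $\|z\|=|z_i|$ with $X_i$ in the $l$th core. The conditional mean is $1/2$ under both laws. The value of $E|\epsilon_i|$ is $1/4$ under $f_0$ and $1/4+\theta/\pi^2$ under $f_l$.

(b) For such an $i$, take $Z=1_B(Y_i)-P_i(B)$, where $B$ is an interval on which $\varphi=1$. For large $n$, the value of $E|Z|$ under $f_l$ is at least $1+\theta/2$ times its value under $f_0$.

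(c) Take $\|z\|=\sum|z_i|$, summed over the $N$ design points of the $l$th core. The two means differ by $N\theta/\pi^2$, and both variances are at most $N$. Since $N\theta^2\asymp\log n$, the Kolmogorov distance between the two laws tends to 1.

Now reject $f_0$ when some estimate differs from its $f_0$-value by the stated tolerance. For small $c_0$, and outside a design event of vanishing probability, this test errs only when the event in the theorem occurs. The result follows. $\square$

**Proof of Theorem 5.4.**

Write $Y_j=D_{X_j}^{-1}(U_j)$, with i.i.d. uniforms $U_j$ independent of the design. Put $W_i=\sum_jw_j(X_i)\delta_{U_j}$, and call $j$ a *donor* for $i$ if $w_j(X_i)>0$.

Applying (2.4) with $\eta=1/2$ on a finite net gives three facts. First, $m$ is bounded. Second, $a_x(q)$ and $b_x(q)$ are bounded in $x$ for each $q$. Third, $\inf_xr_x(q)>0$ for small $q$.

In both parts $nh^d/\log n\to\infty$. So all weights are $O(1/(nh^d))$ with probability tending to one, and Hoeffding's inequality on a grid gives
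$$\max_{i\in I}\sup_u|W_i((0,u])-u|\to0\quad\text{in probability}.\tag{7.4}$$

**Part (a).** By (2.4) and a finite net, slow variation is uniform. That is, for each fixed $A\ge1$,
$$\sup_{x\in\mathcal S}\frac{r_x(q/A)}{r_x(Aq)}\to1\qquad(q\to0).\tag{7.5}$$
A diagonal argument now gives bandwidths satisfying Assumption D. Fix such bandwidths, and put $q_-=h^{2d}/n$ and $q_+=h^{-2d}/n$.

*Step 1: the uniforms.* With probability at least $1-2h^{2d}$, all $U_j$ lie in $(q_-,1-q_-)$.

Partition $\mathcal S^+$ into cubes with side between $h/4$ and $h/2$. For each cube and each dyadic $v\in[q_+/2,1]$, count the observations in the cube with $U_j<v$, and those with $U_j>1-v$. By Chernoff's bound, all counts are within a factor 2 of their means, except with probability at most
$$Ch^{-d}\sum_{l\ge0}\exp(-c2^lh^{-d})\to0 .$$
The kernel centered at $X_i$ is bounded below on the cube containing $X_i$, and its support meets boundedly many cubes. Hence there is a constant $A\ge2$ such that, with probability tending to one,
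$$v/A<W_i((0,v))<Av,\qquad v/A<W_i((1-v,1))<Av\tag{7.6}$$
for all $i\in I$ and $v\in[q_+,1/2]$. We work on these events.

*Step 2: the tails.* Fix $\eta\in(0,1/4)$ and take $\rho$ from (2.4). Choose $q_0$ so small that $Aq_0\le\rho$, that $\inf_xr_x(q_0)>0$, and that the supremum in (7.5) is at most $1+\eta$ for $q\le q_0$. For large $n$ we have $h\le\rho$ and $Aq_+\le q_0$. By Assumption D and (7.5), we also have $r_x(q_-)\le(1+\eta)r_x(Aq_+)$ on $\mathcal S$.

Fix $i$, drop the subscript $x=X_i$, and put $\hat b(q)=Q_i^{-1}(1-q)$. Note that
$$0\le b(v)-b(v')\le r(v)-r(v')\qquad\text{for } v\le v'.$$
For $v\le\rho$, (2.4) shows that donors with $U_j\le1-v$ have $Y_j\le b(v)+\eta r(v)$. Donors with $U_j>1-v$ have $Y_j\ge b(v)-\eta r(v)$. For $Aq_+\le q\le q_0$, (7.6) therefore gives
$$b(Aq)-\eta r(Aq)\le\hat b(q)\le b(q/A)+\eta r(q/A),$$
and so $|\hat b(q)-b(q)|\le3\eta r(q)$.

For $q<Aq_+$ we have $\hat b(Aq_+)\le\hat b(q)\le b(q_-)+\eta r(q_-)$. This gives $|\hat b(q)-b(Aq_+)|\le3\eta r(q)$. Moreover, $b(q)-b(Aq_+)$ is at most $\eta r(q)$ if $q\ge q_-$, and at most $r(q)$ in any case. Altogether,
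$$|\hat b(q)-b(q)|\le\big(4\eta+1\{q<q_-\}\big)\,r(q)\qquad(0<q\le q_0).\tag{7.7}$$
The same argument gives the same bound for $|Q_i^{-1}(q)-a(q)|$.

*Step 3: the center.* The events $\{Y_j\le y\}$ and $\{U_j\le D_{X_j}(y)\}$ coincide. Also, $x\mapsto P_x$ is uniformly continuous in the Lévy metric. Together with (7.4), this shows that all Lévy distances between $Q_i$ and $P_i$ are below some $\beta_n=o_p(1)$. Then
$$D^{-1}(u-\beta_n)-\beta_n\le Q_i^{-1}(u)\le D^{-1}(u+\beta_n)+\beta_n .$$
With probability tending to one, it follows that for all $i$,
$$\int_{q_0}^{1-q_0}|Q_i^{-1}-D^{-1}|\le\beta_n+2\beta_nr(q_0/2)\le\eta\int_0^{q_0}r.\tag{7.8}$$

*Step 4: Lorenz functions.* Put $\chi(v)=(5\eta+1\{v<q_-\})\,r(v)$, which is nonincreasing. Let $q\le1/2$. By (7.7) and (7.8), the integrals of $|Q_i^{-1}-D^{-1}|$ over $(0,q)$ and over $(1-q,1)$ are each at most $\int_0^q\chi$. In particular, the means of $Q_i$ and $P_i$ differ by at most $2\int_0^{1/2}\chi\le q^{-1}\int_0^q\chi$. Therefore
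$$|L_{Q_i}(q)-L_{P_i}(q)|\le2\int_0^{\min(q,1-q)}\chi\qquad(0\le q\le1).\tag{7.9}$$

Take fresh uniforms $U_i'$, put $V_i=\min(U_i',1-U_i')$, and define
$$\zeta_i=D_{X_i}^{-1}(U_i')-D_{X_i}^{-1}(1-U_i'),\qquad\zeta_i'=\zeta_i1\{V_i<q_-\}.$$
Both variables are symmetric and nondecreasing in $U_i'$, and $|\zeta_i|=r_{X_i}(V_i)$. So the right side of (7.9) is the Lorenz function of $10\eta\zeta_i+2\zeta_i'$. By Lemma 3.1(b),
$$|E^*G(\epsilon^*)-EG(\epsilon)|\le10\eta E\|\zeta\|+2E\|\zeta'\|.\tag{7.10}$$
Since $\zeta$ is a difference of two vectors distributed as $\epsilon$, we have $E\|\zeta\|\le2E\|\epsilon\|$.

*Step 5: the unobserved tail.* Let $\mathbf e_i$ be the coordinate vectors. By the triangle inequality,
$$E\|\zeta'\|\le2\sum_i\|\mathbf e_i\|\int_0^{q_-}r_{X_i}.$$
Given the $V_i$, the signs of the $\zeta_i$ are independent and fair. Jensen's inequality then gives $E(\|\zeta\|\mid V)\ge\max_i\|\mathbf e_i\|\,r_{X_i}(V_i)$. The events that $i$ is the only index with $V_i<1/n$ are disjoint, so
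$$E\|\zeta\|\ge2(1-2/n)^n\sum_i\|\mathbf e_i\|\int_0^{1/n}r_{X_i}.$$
For $q\le q_0$ we have $r_x(q/2)\le\frac54r_x(q)$, and hence $\int_0^{q/2}r_x\le\frac58\int_0^qr_x$. Since $nq_-\to0$, iterating this bound shows that $E\|\zeta'\|=o(1)E\|\zeta\|$, uniformly over seminorms.

By (7.10), $\Delta_{\rm lin}\le20\eta+o(1)$ with probability tending to one. As $\eta$ was arbitrary, part (a) follows.

**Part (b).** Suppose $r=r_{x_0}$ is not slowly varying. Since $r$ is monotone, it is unbounded, and there are $\beta\in(0,1)$ and a sequence $q\to0$ with
$$r(q)\le(1-\beta)T,\qquad T:=r(q/2)\to\infty .$$
Work along $n=\lceil1/q\rceil$. Put $\eta=\beta/10$, take $\rho$ from (2.4), and define
$$I_0=\{i\in I:|X_i-x_0|\le\rho/2\},\qquad\|z\|=\max_{I_0}z_i-\min_{I_0}z_i .$$

With probability tending to one, $|I_0|\ge cn$. Given such a design, with probability at least some $c_1>0$ there are $i,j\in I_0$ with $U_i>1-q/2$ and $U_j<q/2$. By (2.4) and the boundedness of $m$, for large $n$,
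$$P\{\|\epsilon\|\ge(1-3\eta)T\}\ge c_1.\tag{7.11}$$

On the other hand, with probability tending to $e^{-2}$, all observed $U_j$ lie in $(q,1-q)$. On this event, the responses of all donors for $I_0$ lie in one interval. It contains a median of $P_{x_0}$ and has length at most $(1+2\eta)r(q)\le(1-\beta+2\eta)T$.

Fix a small $q_0$. Donors with $U_j\in(q_0,1-q_0)$ have bounded responses. By (7.4), the remaining donors have total weight at most $3q_0$ with probability tending to one. For $q_0$ small enough and $n$ large, it follows that $\max_{I_0}|E^*Y_i^*|\le\eta T$. Every bootstrap sample then satisfies
$$\|\epsilon^*\|\le t:=(1-\beta+4\eta)T=(1-6\eta)T .$$

Take $G(z)=(\|z\|-t)_+$. Then $E^*G(\epsilon^*)=0$, whereas (7.11) gives $EG(\epsilon)\ge3\eta c_1T$. Since $E\|\epsilon\|\le T+EG(\epsilon)$, we obtain
$$\Delta_{\rm lin}\ge\frac{3\eta c_1}{1+3\eta c_1}$$
with probability at least $e^{-2}-o(1)$ along this sequence. $\square$

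**Proof of Theorem 5.5.**

Put $\omega=\eta ER$, and define
$$H(t)=P(R+\omega V\le t)=1-\frac{E(R-t+\omega)_+-E(R-t)_+}{\omega}.$$
Let $H^*$ be the bootstrap analogue, with the same $\omega$. Both functions are $1/\omega$-Lipschitz, and $H(R+\omega V)$ is uniformly distributed.

Suppose (5.1) holds. Then $|H^*-H|\le2\tau/\eta$. Taking $t=0$ in (5.1) gives $|\omega^*-\omega|\le\tau\omega$. So the bootstrap distribution function of $R^*+\omega^*V^*$ is within $\tau$ of $H^*$. That function is continuous and equals $1-\alpha$ at $\hat c$. Hence
$$|H(\hat c)-(1-\alpha)|\le3\tau/\eta.\tag{7.12}$$

If $R\le\hat r$, then $R+\omega V\le\hat c+\tau\omega$, and so $H(R+\omega V)\le1-\alpha+4\tau/\eta$. If $R>\hat r$, then in the same way $H(R+\omega V)\ge1-\alpha-4\tau/\eta$. Since (5.1) fails with probability at most $\pi$, the coverage bound follows.

For the radius, combine (7.12) with
$$P(R\le\hat c-\omega)\le H(\hat c)\le P(R\le\hat c),\qquad\hat c-2\omega\le\hat r\le\hat c .\qquad\square$$
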